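# A Short Proof of the Interpolation Conditions for Lipschitz Convex-Concave Functions

Claude

*Autonomous unpublished manuscript*

MSC 2010: 65K15, 26B25

In this paper we give a short proof of the theorem of Krivchenko, Gasnikov and Kovalev that characterizes the values and partial subgradients of $M$-Lipschitz convex-concave functions. For each $y$ we take the largest convex $M$-Lipschitz function of $x$ that obeys the upper bounds imposed by the data. Three one-line observations show that the result is a convex-concave interpolant. The proof is self-contained and applies to any index set when $M$ is finite. It also gives the largest interpolant and, for finite data, the conditions without a Lipschitz bound.

Keywords: saddle point, convex-concave functions, interpolation conditions, Lipschitz extension, performance estimation problem

## 1. Introduction

This paper concerns first-order information in the saddle point problem

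$$\min_{x\in\mathbb{R}^{d_x}}\max_{y\in\mathbb{R}^{d_y}} f(x,y), \tag{1.1}$$

where the real-valued function $f$ is convex in $x$, concave in $y$ and possibly nonsmooth.

A first-order method for (1.1) sees $f$ only through its values and partial subgradients at the query points. The performance estimation problem (PEP) approach [1] therefore looks for the worst case of a method among such data. The resulting bound is exact if every data set admitted in the search comes from a function of the class. Inequalities that describe precisely these data sets are known as interpolation conditions. For convex and smooth strongly convex functions they can be found in [2].

Krivchenko, Gasnikov and Kovalev obtained the conditions for $M$-Lipschitz convex-concave functions in [3, Theorem 1], and this is the theorem we reprove. The other interpolation theorems of [3] concern special smooth classes. They are derived from the results of [2, 4] and are not treated here. The theorem is used in [5] to handle strongly-convex-strongly-concave functions. The only proof we know is the one in [3], which is repeated in the extended version [6, Theorem 3.2]. It is written for finite data and starts from a sup-min formula. The values and subgradients are then checked by four separate estimates, and the Lipschitz bound is derived from an expression with four nested extrema.

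We instead take the supremum of all admissible functions and read its properties off the admissible family. This device is classical and goes back to Perron [7]. Extremal Lipschitz extensions go back to McShane [8], and convex Lipschitz extensions were studied by Cobzaş and Mustăţa [9]. Recently, Kratsios [10] used a largest convex minorant to interpolate sampled values of a convex Lipschitz function. What we add is the observation that, when $y$ is treated as a parameter, the conditions of [3] say exactly that the prescribed tangents in $x$ are admissible.

The paper contains the following results:

- We prove the theorem of [3] for any index set and any finite $M\geqslant 0$. The only fact from convex analysis that the proof uses is that a finite-valued supremum of convex $M$-Lipschitz functions is convex and $M$-Lipschitz.
- We deduce the version without a Lipschitz bound for finite data, also given in [3, 6]. We further show that, if $M$-Lipschitz interpolants exist, there is a largest and a smallest one.

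## 2. Interpolation conditions

### 2.1. Basic definitions

We keep the notation of [3]. Norms are Euclidean, and $0\leqslant M<\infty$.

**Definition 1.** *The class $S$ consists of the functions $f\colon\mathbb{R}^{d_x}\times\mathbb{R}^{d_y}\to\mathbb{R}$ for which every $f(\cdot,y)$ is convex and every $f(x,\cdot)$ is concave. The class $S_M$ consists of those $f\in S$ that satisfy*

$$|f(x,y)-f(x',y')|\leqslant M\left(\|x-x'\|+\|y-y'\|\right)\quad\text{for all }x,x',y,y'. \tag{2.1}$$

By the triangle inequality, (2.1) is the same as being $M$-Lipschitz in each variable separately. We write $\partial_x f(x,y)$ for the subdifferential of $f(\cdot,y)$ at $x$, and $\partial_y f(x,y)$ for the superdifferential of $f(x,\cdot)$ at $y$.

**Definition 2.** *Let $A=\{(x_i,y_i,g_i^x,g_i^y,f_i)\}_{i\in I}$, with $x_i,g_i^x\in\mathbb{R}^{d_x}$, $y_i,g_i^y\in\mathbb{R}^{d_y}$ and $f_i\in\mathbb{R}$. A function $f\in S$ interpolates $A$ if*

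$$f(x_i,y_i)=f_i,\qquad g_i^x\in\partial_x f(x_i,y_i),\qquad g_i^y\in\partial_y f(x_i,y_i)\qquad\text{for all }i\in I.$$

*For $F\subseteq S$, we call $A$ $F$-interpolable if some $f\in F$ interpolates it.*

Each data point prescribes two tangents,

$$a_i(x)=f_i+g_i^{x\,\mathrm T}(x-x_i),\qquad b_i(y)=f_i+g_i^{y\,\mathrm T}(y-y_i).$$

A function $f\in S$ interpolates $A$ if and only if

$$f(\cdot,y_i)\geqslant a_i\quad\text{and}\quad f(x_i,\cdot)\leqslant b_i\qquad\text{for all }i\in I. \tag{2.2}$$

Indeed, at $(x_i,y_i)$ the two inequalities force $f(x_i,y_i)=f_i$. Given this value, they are the definitions of the two inclusions in Definition 2.

### 2.2. Convex-concave functions

**Theorem 1 ($S_M$-interpolability [3]).** *Let $I$ be any index set and let $0\leqslant M<\infty$. The data $A$ are $S_M$-interpolable if and only if, for all $i,j\in I$,*

$$f_i\geqslant f_j+g_j^{x\,\mathrm T}(x_i-x_j)+g_i^{y\,\mathrm T}(y_i-y_j), \tag{2.3}$$

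$$\|g_i^x\|\leqslant M,\qquad \|g_i^y\|\leqslant M. \tag{2.4}$$

*Proof.* In terms of the tangents, (2.3) reads $a_j(x_i)\leqslant b_i(y_j)$, and (2.4) says that $a_i$ and $b_i$ are $M$-Lipschitz.

*Necessity.* Let $f\in S_M$ satisfy (2.2). Then $a_j(x_i)\leqslant f(x_i,y_j)\leqslant b_i(y_j)$, which is (2.3). The bounds (2.4) follow from

$$\|g_i^x\|^2\leqslant f(x_i+g_i^x,y_i)-f_i\leqslant M\|g_i^x\|,\qquad \|g_i^y\|^2\leqslant f_i-f(x_i,y_i-g_i^y)\leqslant M\|g_i^y\|.$$

*Sufficiency.* Assume (2.3) and (2.4). If $I$ is empty, take $f=0$. Otherwise, for $y\in\mathbb{R}^{d_y}$ define the admissible family

$$\Phi(y)=\left\{\varphi\colon\mathbb{R}^{d_x}\to\mathbb{R}\ \text{ convex and $M$-Lipschitz}\ :\ \varphi(x_i)\leqslant b_i(y)\text{ for all }i\in I\right\},$$

and put

$$f(x,y)=\sup_{\varphi\in\Phi(y)}\varphi(x). \tag{2.5}$$

For $j\in I$, $\varphi\in\Phi(y)$, $\psi\in\Phi(y')$ and $t\in[0,1]$, we observe:

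- **(a)** $a_j\in\Phi(y_j)$, by the hypothesis;
- **(b)** $\varphi-M\|y-v\|\in\Phi(v)$ for every $v\in\mathbb{R}^{d_y}$, because each $b_i$ is $M$-Lipschitz;
- **(c)** $t\varphi+(1-t)\psi\in\Phi(ty+(1-t)y')$, because each $b_i$ is affine.

Every $\Phi(y)$ is nonempty by (a) and (b), and its members satisfy $\varphi(x)\leqslant b_i(y)+M\|x-x_i\|$ for all $i$. Hence $f$ is finite and $f(x_i,\cdot)\leqslant b_i$. As a supremum of convex $M$-Lipschitz functions, $f(\cdot,y)$ is convex and $M$-Lipschitz. Evaluating (a), (b) and (c) at $x$ and taking suprema over $\varphi$ and $\psi$ gives, respectively,

$$\begin{aligned}
f(x,y_j)&\geqslant a_j(x),\\
f(x,v)&\geqslant f(x,y)-M\|y-v\|,\\
f(x,ty+(1-t)y')&\geqslant t f(x,y)+(1-t)f(x,y').
\end{aligned}$$

The first line completes (2.2). The other two say that $f(x,\cdot)$ is $M$-Lipschitz and concave. Thus $f\in S_M$ interpolates $A$. □

### 2.3. Two consequences

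We first remove the Lipschitz bound. This is the case $M=+\infty$ in [6].

**Corollary 1 ($S$-interpolability [3, 6]).** *If $I$ is finite, then $A$ is $S$-interpolable if and only if (2.3) holds for all $i,j\in I$.*

*Proof.* The necessity of (2.3) was shown without using (2.1). For sufficiency, apply Theorem 1 with any $M$ that bounds the finitely many norms $\|g_i^x\|$ and $\|g_i^y\|$. □

Finiteness cannot be dropped here. Take $d_x=d_y=1$, $I=\mathbb N$, $x_i=y_i=g_i^y=f_i=0$ and $g_i^x=i$. These data satisfy (2.3), but an interpolant would have $f(1,0)\geqslant i$ for every $i$.

Next, we identify the function (2.5) among all interpolants.

**Corollary 2.** *Let $I$ be nonempty and let $A$ satisfy (2.3) and (2.4) with $M<\infty$. Then (2.5) is the pointwise largest function in $S_M$ that interpolates $A$. A pointwise smallest one also exists.*

*Proof.* If $h\in S_M$ interpolates $A$, then $h(\cdot,y)\in\Phi(y)$ by (2.2), so $h\leqslant f$. For the second claim, put $\tilde h(y,x)=-h(x,y)$. This is an order-reversing bijection from the $M$-Lipschitz interpolants of $A$ onto those of $\{(y_i,x_i,-g_i^y,-g_i^x,-f_i)\}_{i\in I}$. The latter have a largest element by Theorem 1 and the first claim. □

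### 2.4. Relation to the original construction

For finite $I$, the interpolant of [3, 6] is

$$f_{\mathscr Z}(x,y)=\sup_{z\in\mathscr Z}\ \min_{i\in I}\left[b_i(y)+z^{\mathrm T}(x-x_i)\right],\qquad \mathscr Z=\operatorname{conv}\{g_i^x: i\in I\}. \tag{2.6}$$

The two functions are closely related. An affine function $z^{\mathrm T}x+c$ with $\|z\|\leqslant M$ lies in $\Phi(y)$ exactly when $c\leqslant\min_i\,[b_i(y)-z^{\mathrm T}x_i]$. So (2.6) is the supremum of the affine members of $\Phi(y)$ with slope in $\mathscr Z$. Replacing $\mathscr Z$ with the ball of radius $M$ gives (2.5), since a finite convex function is the supremum of its tangents. In general the functions differ: for a single data point with all entries zero, (2.6) is $0$ and (2.5) is $M\|x\|$.

The simplification comes from leaving the constraints $\varphi(x_i)\leqslant b_i(y)$ unsolved. Solving them for $c$ creates the inner minimum in (2.6), which then has to be carried through every estimate. The table compares the steps.

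| Property | Proof in [3, 6] | Proof above |
|---|---|---|
| Convexity in $x$ | rewriting as a supremum of affine functions | inherited from $\Phi(y)$ |
| Concavity in $y$ | joint convexity of an auxiliary function and partial minimization | averaging two members, (c) |
| Values $f_i$ | two sup-min estimates | contained in (2.2) |
| Subgradients $g_i^x$ | a sup-min estimate | the hypothesis itself, (a) |
| Supergradients $g_i^y$ | a sup-min estimate | definition of $\Phi(y)$ |
| Lipschitz bound | four nested extrema and an exchange of min and max | inherited in $x$; subtracting a constant in $y$, (b) |

The averaging in (c) is the standard argument behind the partial minimization rule, and the shift in (b) is the one in McShane's formula [8].

The explicit formula is not lost in our approach. The set $\mathscr Z$ is convex, lies in the ball of radius $M$ and contains every $g_j^x$. Therefore (a), (b) and (c) remain true for the affine members of $\Phi(y)$ with slope in $\mathscr Z$, and the same proof shows that (2.6) belongs to $S_M$ and interpolates $A$.
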